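\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Being Model-Free:\\ Memory--Sample Tradeoffs under Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tabular reinforcement learning, pessimistic Q-learning uses memory linear in the number of parameters, and its sample complexity does not depend on how rarely the least visited state-action pair is seen. We show that these two properties are incompatible under linear function approximation. Let $d$ be the feature dimension, $\kappa$ the condition number of the feature covariance, $\gamma$ the discount factor, and $L=\sqrt{\kappa}/(1-\gamma)$. We construct problems with single-policy concentrability $1$ that least squares solves from $\widetilde O(d)$ samples, but on which every streaming algorithm with subquadratic memory needs $\Omega(dL/\log L)$ samples. For i.i.d.\ Gaussian data with small noise and fixed $L$, this holds against $o(d^2)$ bits. For a single noiseless Markovian trajectory, $L$ may be polynomial in $d$, and the bound holds against order $d^2/L^5$ bits. An accelerated temporal-difference method that stores $O(d)$ numbers matches both bounds up to logarithmic factors. At $\gamma=0$, the first bound proves the memory conjecture of Sharan, Sidford and Valiant for linear regression, with the sharp exponent, for every fixed condition number and arbitrarily small fixed label noise.
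\end{abstract}

\tableofcontents

\section{Introduction}

A reinforcement learning (RL) algorithm is called model-free when it uses much less memory than a model of the environment would occupy \cite{strehl,jin18}. With $d$ linear features, the relevant model is a $d\times d$ matrix. Least-squares methods store such a matrix, whereas Q-learning and temporal-difference (TD) learning store a few vectors. Since the introduction of least-squares TD \cite{bradtke}, it has been expected that the matrix buys sample efficiency. Whether this reflects a law, or only the weakness of known low-memory algorithms, has remained unclear even in linear regression.

\subsection{Motivation}

Tabular theory suggests that low memory costs little. Yan, Li, Chen and Fan \cite{yan} proved that pessimistic, variance-reduced Q-learning finds an $\varepsilon$-optimal policy from a Markovian trajectory of length
\begin{equation}\label{eq:tabular}
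\widetilde O\Big(\frac{SC^\star}{(1-\gamma)^3\varepsilon^2}\Big)
\end{equation}
when $\varepsilon$ is small. Here $S$ is the number of states and $C^\star$ is the single-policy concentrability coefficient. The rate is minimax optimal, and the minimum occupancy probability $\mu_{\mathsf{min}}$, which governs ordinary Q-learning, does not appear in it. They asked for an extension to function approximation. This raises two questions.
\begin{itemize}
\item \emph{Conditioning.} With linear features, the least eigenvalue of the feature covariance takes the place of $\mu_{\mathsf{min}}$. Least squares is insensitive to it because it inverts the covariance. In the tabular case the covariance is diagonal, so Q-learning can do the same with visit counts. Can a low-memory algorithm be insensitive to conditioning in general?
\item \emph{Horizon.} A stored model supports any number of Bellman backups without new data. Must a low-memory algorithm pay for each backup with fresh samples, even when noise is negligible?
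\end{itemize}

\subsection{Main contributions}

We answer both questions for arbitrary streaming algorithms, restricted only in the number of bits they retain. Let $\kappa$ be the condition number of the feature covariance, and set
\begin{equation}\label{eq:L}
L=\frac{\sqrt\kappa}{1-\gamma}.
\end{equation}
Our hard instances have $C^\star=1$, and least squares solves them from $\widetilde O(d)$ samples.
\begin{itemize}
\item \emph{Independent samples.} Fix $\kappa$, $\gamma$ and a noise level $\nu>0$. On i.i.d.\ on-policy Gaussian data, any algorithm with $o(d^2)$ bits needs
\[
\Omega\big(dL/\log(L/\nu)\big)
\]
samples for constant accuracy (Theorem~\ref{thm:iid}). To our knowledge, no bound polynomial in $\kappa$ was known for streaming regression, which is the case $\gamma=0$.
\item \emph{A single Markovian trajectory.} Without noise, any algorithm with $cd^2/L^5$ bits needs $\Omega(dL/\log L)$ samples (Theorem~\ref{thm:markov}). Thus memory $d^{2-a}$ costs a factor $\widetilde\Omega(d^{a/5})$ in samples. Against $O(d\log d)$ bits, a mixing time of order $L^4\log d$ already forces the bound.
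\item \emph{Tightness.} An accelerated TD method that stores $O(d)$ numbers needs only $\widetilde O(L)$ times as many samples as least squares (Theorem~\ref{thm:upper}).
\end{itemize}
The lower bounds also apply to offline policy learning, so no pessimistic penalty can remove the dependence on conditioning (Corollary~\ref{cor:policy}). As a by-product, solving a linear system in subquadratic space takes $\Omega(\sqrt\kappa)$ passes over its rows (Corollary~\ref{cor:passes}). We do not settle the case of independent samples with $\kappa$ polynomial in $d$; see Section~\ref{sec:discussion}.

\section{Models and assumptions}

\paragraph{Markov decision processes.} Consider a Markov decision process with a general state space, possibly random rewards, and discount factor $\gamma\in[0,1)$. We are given a target policy $\pi$ and a test distribution $\rho$ over states. An estimate $\widehat V$ of the value function $V^\pi$ has error
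\[
\err(\widehat V)=\E_{s\sim\rho}\big[(\widehat V(s)-V^\pi(s))^2\big].
\]
A feature map $\phi(s,a)\in\R^d$ is known, and we write $\psi(s)=\phi(s,\pi(s))$.

\paragraph{Sampling mechanism.} The data are transitions $(s_t,a_t,r_t,s_t')$, $1\le t\le T$. Either they are i.i.d.\ with $(s_t,a_t)\sim\mu_{\mathsf b}$, or they form one trajectory of a stationary behavior policy, uniformly ergodic with stationary law $\mu_{\mathsf b}$. Let $\tmix(\delta)$ be the time needed to come within total variation $\delta$ of stationarity from any start. It is zero for i.i.d.\ data, and $\tmix=\tmix(1/4)$. Put $\phi_t=\phi(s_t,a_t)$, $\phi_t'=\psi(s_t')$ and $\Sigma=\E_{\mu_{\mathsf b}}[\phi\phi^\top]$.

\begin{assumption}[Linear completeness]\label{as:linear}
There are a vector $\vartheta$ and a matrix $F$ with $F\Sigma F^\top\preceq\Sigma$ such that
\[
\E[r\mid s,a]=\ip{\phi(s,a)}{\vartheta},\qquad \E[\psi(s')\mid s,a]=F\phi(s,a).
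\]
Moreover, $\mu I\preceq\Sigma\preceq\kappa\mu I$ for known $\mu>0$ and $\kappa\ge1$.
\end{assumption}

The Bellman operator $\cT\theta=\vartheta+\gamma F^\top\theta$ is then a $\gamma$-contraction in the norm $\|\theta\|_\Sigma=(\theta^\top\Sigma\theta)^{1/2}$. Its fixed point $\theta^\star$ satisfies $V^\pi=\ip{\psi}{\theta^\star}$. Values are normalized in mean square: $\|\theta^\star\|_\Sigma\le1$ throughout.

\begin{assumption}[Single-policy concentrability]\label{as:conc}
Along a trajectory of $\pi$ started from $\rho$, one has $\E[\psi(s_t)\psi(s_t)^\top]\preceq C^\star\Sigma$ for every $t\ge0$.
\end{assumption}

This is the usual linear counterpart of the tabular density-ratio condition \cite{rashid,uehara}. It gives $\err(\ip{\psi}{\theta})\le C^\star\|\theta-\theta^\star\|_\Sigma^2$.

\begin{assumption}[Cover time and noise]\label{as:cover}
There are $N,\nu,\delta$ with $\tmix(\delta)\le N$ such that a stationary window of $N$ transitions is \emph{good} with probability at least $1-\delta$. A window is good if $\widehat\Sigma=\frac1N\sum_t\phi_t\phi_t^\top$ obeys $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$ and
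\begin{equation}\label{eq:noise}
\frac1N\sum_{t:\,\phi_t\ne0}\big(r_t+\gamma\ip{\phi_t'}{\theta}-\ip{\phi_t}{\cT\theta}\big)^2\le\nu^2(1+\|\theta\|_\Sigma)^2\qquad\text{for all }\theta .
\end{equation}
\end{assumption}

We focus on small $\nu$, where a sample cost beyond $N$ cannot be blamed on noise.

\paragraph{Memory-bounded learners.} An \emph{$M$-bit learner} keeps a state in $\{0,1\}^M$, where $M\ge1$. After each transition, it updates the state by an arbitrary, time-dependent, possibly randomized function of the old state and that transition. Its output is an arbitrary function of the final state and need not be linear in the features. Computation is unrestricted. This covers finite-precision TD methods with momentum, adaptive step sizes, variance reduction, sketches or replay buffers, provided everything fits in $M$ bits.

\section{Least squares and accelerated TD learning}

\subsection{Algorithms}

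To \emph{draw a window}, discard $N$ transitions and read the next $N$. For a window, define
\[
g(x;\theta)=\frac1N\sum_t\phi_t\big(\ip{\phi_t}{x}-r_t-\gamma\ip{\phi_t'}{\theta}\big).
\]

\paragraph{Least squares.} Least-squares TD draws one window and solves $g(\theta;\theta)=0$. It stores $O(d^2)$ numbers.

\paragraph{Accelerated TD learning.} Algorithm~\ref{alg} freezes a target $\theta$ and computes each backup with the accelerated stochastic gradient method of Jain et al.\ \cite{jain}. The vector $g$ can be accumulated online, so only $O(d)$ numbers are stored.

\begin{algorithm}[h]
\textbf{Initialize:} $\theta=0$, $\eta=\frac1{2\kappa\mu}$, $\alpha=\frac1{4\sqrt\kappa}$, $J_1=\lceil\frac{2}{1-\gamma}\log\frac{20}{\varepsilon}\rceil$, $J_2=\lceil8\sqrt\kappa\log\frac{60L}{\varepsilon}\rceil$.\\
\For{$k=1$ \KwTo $J_1$}{
Set $x=v=0$.\\
\For{$i=1$ \KwTo $J_2$}{
Set $y=(x+\alpha v)/(1+\alpha)$. Draw a window and compute $g=g(y;\theta)$.\\
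Update $x\leftarrow y-\eta g$ and $v\leftarrow(1-\alpha)v+\alpha y-(2\alpha/\mu)g$.
}
Update $\theta\leftarrow x$.
}
\textbf{Output:} $\widehat\theta=\theta$.
\caption{Accelerated TD learning with a frozen target.\label{alg}}
\end{algorithm}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:linear} and~\ref{as:cover} hold.
\begin{itemize}
\item[(a)] If $\nu\le(1-\gamma)/3$, least-squares TD uses $2N$ samples and achieves $\|\widehat\theta-\theta^\star\|_\Sigma\le6\nu/(1-\gamma)$ with probability at least $1-2\delta$.
\item[(b)] If $0<\varepsilon<1$ and $\nu\le\varepsilon/(320L)$, Algorithm~\ref{alg} uses $O(NL\log^2(2L/\varepsilon))$ samples and achieves $\|\widehat\theta-\theta^\star\|_\Sigma\le\varepsilon$ with probability at least $\frac{15}{16}-2\delta J_1J_2$.
\end{itemize}
\end{theorem}

This theorem, proved in Appendix~\ref{app:upper}, combines known ideas and serves as the benchmark. We next show that its factor $L$ cannot be avoided.

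\section{Lower bounds for all memory-bounded learners}

\subsection{Construction}\label{sec:construction}

\paragraph{A hidden rotation.} The unknown is an orthogonal matrix $A\in\R^{d\times d}$. Let $q_0$ be the first coordinate vector and $q_j=A^jq_0$. Assume $L\ge4$, and define
\begin{equation}\label{eq:param}
\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\lambda=\frac{\beta+\gamma}{1+\gamma\beta},\qquad
K=\Big\lceil\frac1{1-\lambda}\Big\rceil,\qquad
p=\frac1{4(1-\beta)K}\cdot\frac{\sum_{i<K}q_i}{\|\sum_{i<K}q_i\|}.
\end{equation}
Since $\frac{1+\lambda}{1-\lambda}=(1+\gamma)L$, we have $L/2\le K\le2L$. From a pair of vectors $(u,y)$ we form the transition
\begin{equation}\label{eq:transition}
\phi=y-\beta u,\qquad \phi'=u-\beta y,\qquad r=(1+\gamma\beta)\ip{y}{p}.
\end{equation}
Note that $\phi-\gamma\phi'=(1+\gamma\beta)(y-\lambda u)$. Hence, if $y=Au$, then $r=\ip{\phi-\gamma\phi'}{\theta_0}$, where
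\begin{equation}\label{eq:theta0}
\theta_0=(I-\lambda A)^{-1}p=\sum_{l\ge0}\lambda^lA^lp .
\end{equation}
Conditioning and horizon thus combine into one series of effective length $L$. To estimate it, a learner must follow the chain $q_K,q_{K+1},\dots$ for order $L$ steps. We show that each step costs about $d$ samples unless the learner can store $A$.

\paragraph{The Gaussian instance.} Let $A$ be Haar distributed on $SO(d)$. Set
\[
y=\sqrt{1-\sigma^2}\,Au+\sigma\xi,\qquad \sigma=2^{-14}\nu/L,
\]
where $u,\xi\sim N(0,I_d)$ are independent. There is one action, and a state is its own feature vector. From state $x$, the reward and the next state follow the conditional law of $(r,\phi')$ given $\phi=x$. The data are i.i.d.\ copies of \eqref{eq:transition}, and $\rho=N(0,(1-\beta)^2I)$.

\paragraph{The Markovian instance.} Let $d=5Kn$, and split $\R^d$ into blocks of dimension $n$ indexed by $\mathbb Z_{5K}$, with $q_0$ in block $0$. The matrix $A$ maps block $j-1$ to block $j$ through $A_j$. The matrices $A_{K+1},\dots,A_{2K}$ are independent and Haar on $SO(n)$, and the others are the identity.

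A state is a triple $(j,x,f)\in\mathbb Z_{5K}\times\R^d\times\{0,1\}$, consisting of a label, a vector and a flag. Fix $\tau\ge2$ and put $\pi_1=\frac{\tau-1}{2\tau-1}$. There are two actions.
\begin{itemize}
\item \emph{Advance} has feature $x$. Writing $x=(A-\beta I)u$ and $y=Au$, it pays the reward in \eqref{eq:transition} and leads to $(j,u-\beta y,0)$.
\item \emph{Reset} has feature $0$ and reward $0$. With probability $1/\tau$ it leads to an \emph{idle} state $(j',0,0)$, with $j'$ uniform. Otherwise it leads to $(j,(A-\beta I)u,1)$, with $u$ uniform on the sphere of radius $\sqrt{d/\pi_1}$ in block $j-1$.
\end{itemize}
The target policy always advances. The behavior policy advances exactly when $f=1$, and it starts from a uniform idle state. The test distribution is the law of $(0,x,0)$ with $x\sim N(0,(1-\beta)^2I)$.

\subsection{Theoretical guarantees}

Below, $c_0$ is a small and $C_0$ a large universal constant. Expectations are over the instance, the data and the learner's coins.

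\begin{theorem}[Independent samples]\label{thm:iid}
Fix $\kappa$ and $\gamma$ with $L\ge C_0$, and fix $\nu\in(0,1)$. For every $\delta\in(0,1/2)$, the Gaussian instance satisfies Assumptions~\ref{as:linear}--\ref{as:cover} with $C^\star=1$ and $N=O(d+\log\frac1\delta)$. Every sequence of learners, indexed by $d$, with
\[
M=o(d^2)\qquad\text{and}\qquad T\le\frac{c_0\,dL}{\log(L/\nu)}
\]
has $\liminf_{d\to\infty}\E[\err(\widehat V)]\ge c_0$.
\end{theorem}

Take $\nu$ to be a small constant multiple of $1/L$. By Theorem~\ref{thm:upper}, least squares then needs $O(d)$ samples, and Algorithm~\ref{alg} needs $O(dL\log^2L)$. The price of subquadratic memory is therefore $L$, up to factors logarithmic in $L$.

The proof, in Appendix~\ref{app:iid}, rests on two observations. A batch of $d/100$ samples reveals $A$ only on a small random subspace, so its information about the chain decays geometrically along the chain. Earlier batches act only through the memory, which is sensitive to $A$ in only $o(d)$ directions.

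On a Markovian trajectory, a different argument yields a separation polynomial in $d$.

\begin{theorem}[A single trajectory]\label{thm:markov}
Let $L\ge C_0$, let $d$ be a multiple of $5K$, and let $2\le\tau\le d/L$. For every $\delta\in(0,1/2)$, the Markovian instance satisfies Assumptions~\ref{as:linear}--\ref{as:cover} with $C^\star=1$, $\nu=0$ and $N=O(d\log\frac d\delta)$, and it has $\tmix=O(\tau)$. Every learner with
\[
M\le\frac{c_0\,d\tau}{L^4}\qquad\text{and}\qquad T\le\frac{c_0\,dL}{\log L}
\]
has $\E[\err(\widehat V)]\ge c_0$.
\end{theorem}

The choice $\tau=d/L$ covers $c_0d^2/L^5$ bits. The proof, in Appendix~\ref{app:markov}, uses a pointer-chasing bound in which the pointer is a vector and a single message may contain many pointers.

When $\gamma=0$, both instances become offline linear bandits with two actions, after we add to the Gaussian instance an action with zero feature and zero reward. The optimal policy again satisfies Assumption~\ref{as:conc} at the decision step with $C^\star=1$.

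\begin{corollary}[Offline policy learning]\label{cor:policy}
Let $\gamma=0$. Theorems~\ref{thm:iid} and~\ref{thm:markov} remain true for learners that output an arbitrary randomized policy $\widehat\pi$, with $V^\star(\rho)-V^{\widehat\pi}(\rho)$ in place of $\err(\widehat V)$.
\end{corollary}

In contrast, the greedy policy of least squares is $6\nu$-optimal after $2N$ samples whenever Theorem~\ref{thm:upper}(a) applies. Hence, on i.i.d.\ data, no learner with $o(d^2)$ bits has a guarantee of the form $d\cdot h(C^\star,\gamma,\varepsilon)$, for any function $h$.

\begin{corollary}[Multiple passes]\label{cor:passes}
Let $\gamma=0$ and $\sqrt\kappa\ge C_0$, and let $d$ be a multiple of $5K$. There is a random $d\times d$ system $X\theta=r$, with $X^\top X$ of condition number at most $\kappa$, that has the following property. Any algorithm that makes at most $c_0\sqrt\kappa$ passes over the equations and uses at most $c_0d^2/\kappa^{5/2}$ bits has $\E[\|\widehat\theta-\theta\|/\|\theta\|]\ge c_0$.
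\end{corollary}

This matches the $O(\sqrt\kappa)$ passes of Chebyshev iteration.

\section{Related works}

\paragraph{Offline RL and pessimism.} Single-policy concentrability was developed in \cite{rashid}. The rate \eqref{eq:tabular} was attained by Q-learning in \cite{yan}, and by a model-based method for all $\varepsilon$ in \cite{li24}. The pessimistic algorithms for linear features in \cite{jin21,zanette,golowich} all form a $d\times d$ covariance matrix. Our results show that it cannot be dropped for free.

\paragraph{Model-free versus model-based learning.} Recent tabular results have narrowed the gap between the two families \cite{jin24,zurek}. The separation in \cite{sun} restricts how the learner may access states, and the one in \cite{tu} compares specific algorithms. For TD learning, \cite{lilan} proves a $1/(1-\gamma)$ oracle bound under a span condition on the iterates. For Markovian regression, \cite{nagaraj} shows that SGD can suffer from slow mixing and that replay helps. Our bounds restrict memory alone.

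\paragraph{Memory--sample tradeoffs.} Early results concern sparse regression \cite{steinhardt} and parities \cite{raz}. The closest work is that of Sharan, Sidford and Valiant \cite{ssv}. They proved that subquadratic memory forces $\Omega(d\log\log\frac1\varepsilon)$ samples in isotropic Gaussian regression, a bound recently improved to $\Omega(d\log\frac1\varepsilon)$ \cite{openai}. They also conjectured that ill-conditioned Gaussian designs require either quadratic memory or $d\cdot\mathrm{poly}(\kappa)$ samples. Theorem~\ref{thm:iid} proves this for fixed $\kappa$ and any fixed positive noise level. Related bounds cover one-pass linear algebra \cite{dagan}, convex problems with an oracle \cite{marsden,blanchard}, matrix-vector queries \cite{braverman}, and distributed optimization under a span condition \cite{arjevani}.

\paragraph{Origins of the techniques.} Bounding the Fisher information of a short message through a conditional Gaussian mean follows \cite{barnes}. Our integration by parts is in the spirit of the van Trees inequality \cite{gill}, and the exponentially weighted recursion resembles a Lieb--Robinson bound \cite{lieb}. Theorem~\ref{thm:markov} follows the round-by-round scheme of classical pointer chasing \cite{nisan}, with optimal transport \cite{otto} in place of total variation.

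\section{Discussion}\label{sec:discussion}

In the low-noise regime, giving up quadratic memory costs a factor $\sqrt\kappa/(1-\gamma)$ in samples. The scope of this conclusion has three limits.
\begin{itemize}
\item The full conjecture of \cite{ssv}, with noiseless i.i.d.\ data and $\kappa$ polynomial in $d$, remains open. Our i.i.d.\ argument multiplies its $o(1)$ errors by order $1/\sigma$ in every batch, so it cannot pass $L$ of order $\log d$.
\item Theorem~\ref{thm:markov} is a separation relative to the cover time $N$. Its bound is smaller than $d\tau$, so it does not exclude guarantees that contain an additive term $d\,\tmix$.
\item If the features are scaled to unit length, our coefficient vectors have norm of order $\sqrt{d\kappa}$. There is thus no conflict with condition-free rates for SGD that depend on this norm \cite{bach}.
\end{itemize}
It would also be valuable to find the exact memory threshold when $L$ is polynomial in $d$.

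\appendix

\section{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The symbol $o_P(1)$ denotes a quantity whose norm tends to zero in probability as $d\to\infty$. Information is measured in nats. The lower bounds concern expected loss under a fixed prior, so we may fix the learner's coins and take it to be deterministic.

We use the following fact \cite{davidson}. If $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix all lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

\section{Analysis for the two algorithms (Theorem~\ref{thm:upper})}\label{app:upper}

\subsection{Preliminary facts}

By Assumption~\ref{as:cover}, any $k$ successive windows can be coupled, with failure probability at most $2\delta k$, to i.i.d.\ stationary windows conditioned on being good. We work with the latter. By \eqref{eq:noise} and the Cauchy--Schwarz inequality,
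\begin{equation}\label{eq:grad}
g(x;\theta)=\widehat\Sigma(x-\cT\theta)-\zeta(\theta),\qquad \|\zeta(\theta)\|_{\widehat\Sigma^{-1}}\le\nu(1+\|\theta\|_\Sigma),
\end{equation}
where $\zeta$ is affine in $\theta$.

\subsection{Step 1: least squares}

The equation $g(\theta;\theta)=0$ reads $\theta=\cT\theta+\widehat\Sigma^{-1}\zeta(\theta)$, and $\|\widehat\Sigma^{-1}\zeta(\theta)\|_\Sigma\le\sqrt2\nu(1+\|\theta\|_\Sigma)$. The right-hand side of the equation is therefore a contraction with modulus $\gamma+\sqrt2\nu\le\frac{1+\gamma}2$. The error $e=\|\widehat\theta-\theta^\star\|_\Sigma$ of its fixed point obeys $e\le\gamma e+\sqrt2\nu(2+e)$. This proves (a).

\subsection{Step 2: one backup}

Fix the target $\theta$, and measure $x,v,y$ relative to $\cT\theta$. Let $\overline\Sigma=\E\widehat\Sigma$, so that $\overline\Sigma\succeq\frac\mu2I$, $\widehat\Sigma\preceq4\overline\Sigma$ and $\widehat\Sigma\preceq I/\eta$. Define
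\[
\Phi=\|x\|^2+\tfrac\mu2\|v\|^2_{\overline\Sigma^{-1}}.
\]
First suppose $\zeta=0$, and mark updated variables by $+$. Since $\E\widehat\Sigma^2\preceq\overline\Sigma/\eta$,
\[
\E\|x^+\|^2\le\|y\|^2-\eta\|y\|_{\overline\Sigma}^2 .
\]
Put $w=(1-\alpha)v+\alpha y$. Then $\alpha w=y-(1-\alpha)x$, whence $2\alpha\ip wy\ge(1+\alpha)\|y\|^2-(1-\alpha)\|x\|^2$. Using convexity, $\E[\widehat\Sigma\overline\Sigma^{-1}\widehat\Sigma]\preceq4\overline\Sigma$ and $8\alpha^2/\mu=\eta$, we get
\begin{align*}
\tfrac\mu2\E\|v^+\|^2_{\overline\Sigma^{-1}}
&\le(1-\alpha)\tfrac\mu2\|v\|^2_{\overline\Sigma^{-1}}+\alpha\|y\|^2-2\alpha\ip wy+\eta\|y\|^2_{\overline\Sigma}\\
&\le(1-\alpha)\Phi-\|y\|^2+\eta\|y\|^2_{\overline\Sigma}.
\end{align*}
Adding the two bounds gives $\E\Phi^+\le(1-\alpha)\Phi$.

Now $\sqrt\Phi$ is a norm on $(x,v)$. By \eqref{eq:grad}, a nonzero $\zeta$ changes $\sqrt{\Phi^+}$ by at most $\sqrt{2\eta}\,\nu(1+\|\theta\|_\Sigma)$. Initially $\Phi\le2\|\cT\theta\|_\Sigma^2/\mu$, and always $\|x\|_\Sigma^2\le\kappa\mu\Phi$. The next target $\theta^+$ thus satisfies, conditionally on $\theta$,
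\[
\big(\E\|\theta^+-\cT\theta\|^2_\Sigma\big)^{1/2}\le\sqrt{2\kappa}\,e^{-\alpha J_2/2}\|\cT\theta\|_\Sigma+8\sqrt\kappa\,\nu(1+\|\theta\|_\Sigma)\le\frac{\varepsilon(1-\gamma)}{20}\big(2+\|\theta-\theta^\star\|_\Sigma\big).
\]

\subsection{Step 3: combining the backups}

Let $e_k$ be the root mean square of $\|\theta-\theta^\star\|_\Sigma$ after $k$ backups. Step 2 gives $e_{k+1}\le\frac{1+\gamma}2e_k+\frac{\varepsilon(1-\gamma)}{10}$, and $e_0\le1$. Hence $e_{J_1}\le\frac\varepsilon{20}+\frac\varepsilon5=\frac\varepsilon4$, and Markov's inequality proves (b). \qed

\section{Analysis for independent samples (Theorem~\ref{thm:iid})}\label{app:iid}

\subsection{Preliminary facts and additional notation}

Define
\[
z=K^{-1/2}\sum_{j=2K}^{3K-1}q_j,\qquad \bar\theta=(1-\beta)\theta^\star .
\]
The following lemmas are proved in Appendix~\ref{app:auxiid}. The first two apply to both instances.

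\begin{lemma}\label{lem:tail}
We have $\|(I-\beta A)\theta_0\|\le\frac12$ and $(1-\beta)\|\theta_0\|\le\frac14$. If $q_0,\dots,q_{5K-1}$ are orthonormal, then $(1-\beta)\ip{\theta_0}z\ge2^{-12}$. If their Gram matrix is $I+o_P(1)$, this bound holds up to $o_P(1)$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Suppose $\|\bar\theta\|\le1$. Let $D$ be the infimum of $\E\,\mathrm{dist}(\bar\theta,\R v)$ over unit vectors $v$ that are functions of the final memory state. Then $\E[\err(\widehat V)]\ge D^2$. Every output rule $h$ with values in $[-1,1]$ satisfies $\E\,\E_\rho[\,|V^\pi|-hV^\pi]\ge D^2/3$. Finally, for every unit vector $v$,
\begin{equation}\label{eq:dist}
\|z\|\,\mathrm{dist}(\bar\theta,\R v)\ge\ip{\bar\theta}z-|\ip vz| .
\end{equation}
\end{lemma}

Split the data into $R=\lceil T/m\rceil$ batches of size $m=\lfloor d/100\rfloor$, padding the last batch with samples that the learner ignores. By padding further, we may take $R$ to be independent of $d$. Batch $t$ is described by $d\times m$ matrices $U_t$ and $Y_t=\sqrt{1-\sigma^2}AU_t+\sigma\Xi_t$. The memory $W_t$ after this batch is a function of $(W_{t-1},U_t,Y_t)$ and of $q_0,\dots,q_K$, which determine $p$. Let $P_t$ be the orthogonal projection onto the range of $U_t$.

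\begin{lemma}\label{lem:generic}
For every fixed $J$, the Gram matrices of $(q_i)_{i\le J}$ and $((I-P_t)q_i)_{i\le J}$ are $I+o_P(1)$ and $0.99I+o_P(1)$, respectively. Also, $\|P_tAP_t\|\le\frac14$ with probability tending to one.
\end{lemma}

Let $\cF_t$ be generated by $q_0,\dots,q_K$, $W_1,\dots,W_{t-1}$, $U_t$ and $AU_t$. Call a sequence of random matrices $G$ with $d$ columns \emph{$t$-admissible} if $G$ is a function of $(\cF_t,\Xi_t)$, $\|G\|\le1$, and $\E\|G\|_{\mathrm F}^2=o(d)$. Define
\[
\chi_t(j)=\sup_{G\ t\text{-admissible}}\ \limsup_{d\to\infty}\|Gq_j\|_{L^2}\le1 .
\]
This measures how well $q_j$ can be confined to $o(d)$ directions during batch $t$. Our main task is to show that
\begin{equation}\label{eq:cone}
\chi_t(K+h)\le4\,(100/\sigma)^{t-1}\,2^{-h}\qquad\text{for all }h\ge0 .
\end{equation}

\subsection{Step 1: verifying the assumptions}

Both $\phi$ and $\phi'$ have covariance $\Sigma=(1+\beta^2)I-\beta\sqrt{1-\sigma^2}(A+A^\top)$. Its eigenvalues lie in $[(1-\beta)^2,(1+\beta)^2]$, and the ratio of these endpoints is $\kappa$. By joint Gaussianity, the mean reward is linear in $\phi$, and $\phi'=F\phi+\omega$ with $\omega\sim N(0,\Sigma-F\Sigma F^\top)$ independent of $\phi$. This gives Assumption~\ref{as:linear}. These dynamics preserve the property $\E[xx^\top]\preceq\Sigma$, which holds under $\rho$. Hence $C^\star=1$.

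Let $\Delta=u-A^\top y$, whose covariance is at most $2\sigma^2I$. Then
\[
\phi=(I-\beta A^\top)y-\beta\Delta,\qquad \phi'=(A^\top-\beta I)y+\Delta,\qquad r-\ip{\phi-\gamma\phi'}{\theta_0}=(1+\gamma\beta)\lambda\ip{\Delta}{\theta_0}.
\]
Since $1/(1-\beta)\le\sqrt\kappa$, Lemma~\ref{lem:tail} yields $\|\cT\theta_0-\theta_0\|_\Sigma\le\sigma\sqrt\kappa$ and $\|\theta_0\|_\Sigma\le\frac12+\sigma\sqrt\kappa$. Therefore
\begin{equation}\label{eq:close}
(1-\beta)\|\theta^\star-\theta_0\|\le\|\theta^\star-\theta_0\|_\Sigma\le\sigma L\le2^{-14},\qquad \|\bar\theta\|\le\|\theta^\star\|_\Sigma\le1 .
\end{equation}

The matrix $F_0=(A^\top-\beta I)(I-\beta A^\top)^{-1}$ is orthogonal. The vector $\vartheta_0=(1+\gamma\beta)(I-\beta A)^{-1}p$ has norm at most $\sqrt\kappa/2$. They satisfy $\phi'-F_0\phi=(I+\beta F_0)\Delta$ and $r-\ip{\phi}{\vartheta_0}=\beta\ip{\Delta}{\vartheta_0}$. Since conditional means minimize squared error, the residual in \eqref{eq:noise} has $L^2$ norm at most $3\sigma\sqrt\kappa(1+\|\theta\|_\Sigma)$. The vectors $\phi$ and $(r-\ip\phi\vartheta,\omega)$ are Gaussian. With $N=O(d+\log\frac1\delta)$ samples, their sample covariances are within a factor $2$ of the true ones with probability $1-\delta$. This gives Assumption~\ref{as:cover}.

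\subsection{Step 2: the memory is sensitive in few directions}

Define
\[
G_t=\frac1d\,\E[\Xi_t\mid\cF_t,W_t]\,U_t^\top .
\]
If $\Xi$ is standard Gaussian and $\mathcal E$ is an event, Jensen's inequality applied to exponential moments gives $\|\E[\Xi\mid\mathcal E]\|_{\mathrm F}^2\le2\log(1/\mathbb P(\mathcal E))$. The matrix $\Xi_t$ is independent of $\cF_t$, and $W_t$ takes at most $2^M$ values. Hence
\[
\E\|G_t\|_{\mathrm F}^2\le2M\,\E\|U_t\|^2/d^2=O(M/d)=o(d).
\]
Also $\|G_t\|\le\E[X\mid\cF_t,W_t]$ for $X=\|\Xi_t\|\|U_t\|/d$, and $(X-\frac32)_+\to0$ in $L^2$. So $G_t\mathbf 1\{\|G_t\|>2\}\to0$ in $L^2$, while $\frac12G_t\mathbf 1\{\|G_t\|\le2\}$ and its transpose are $t$-admissible. Thus
\begin{equation}\label{eq:Gt}
\limsup_d\|G_tq_j\|_{L^2}\le2\chi_t(j),\qquad\limsup_d\|G_t^\top q_j\|_{L^2}\le2\chi_t(j).
\end{equation}

Fix $t$. Let $f(w\mid A)$ be the probability that $(W_1,\dots,W_{t-1})=w$. We view it as a function of the matrix in the law of $Y_1,\dots,Y_{t-1}$, with the arguments $q_0,\dots,q_K$ of the update rules held fixed. Because $\sigma>0$, it is smooth, and it is either identically zero or everywhere positive.

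Given $\cF_s$, the pair $(\Xi_s,W_s)$ is independent of $A$. Differentiating the Gaussian density of each batch therefore gives the score
\begin{equation}\label{eq:score}
S:=\nabla_A\log f(W_1,\dots,W_{t-1}\mid A)=\frac{d\sqrt{1-\sigma^2}}{\sigma}\sum_{s<t}\E[G_s\mid A,W_1,\dots,W_s].
\end{equation}

\subsection{Step 3: one step outside the current batch}

Fix $i\ge K$. Let $\mathcal V$ be the span of the columns of $U_t$ and of $q_0,\dots,q_{i-1}$. Let $x_i$ be the normalized component of $q_i$ orthogonal to $\mathcal V$. We claim that every $t$-admissible $G$ satisfies
\begin{equation}\label{eq:onestep}
\limsup_d\|GAx_i\|_{L^2}\le\frac4\sigma\sum_{s<t}\big(\chi_s(i)+\chi_s(i+1)\big).
\end{equation}

\paragraph{Step 3.1: integration by parts.} Condition on $U_t$, $AU_t$, $\Xi_t$ and $q_0,\dots,q_i$. The vectors $q_{l+1}=Aq_l$ can be revealed one at a time, each query being determined by earlier answers. So $A$ is conditionally uniform on the coset of rotations that have the revealed action on $\mathcal V$. On this coset, $x_i$ and $q_0,\dots,q_K$ are constant. So is $G$, for each fixed value $w$ of $(W_1,\dots,W_{t-1})$.

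Write $x=x_i$ and $d'=\dim\mathcal V^\perp$, which is at least $d/2$ for large $d$. Let $e$ range over an orthonormal basis of $\mathcal V^\perp\cap x^\perp$. Let $D_e$ denote differentiation along the flow $A\mapsto A\exp(\epsilon(ex^\top-xe^\top))$, which preserves the coset and its uniform measure. For $\varphi(A)=\|GAx\|^2$,
\[
D_e\varphi=2\ip{GAx}{GAe},\qquad D_e^2\varphi=2\|GAe\|^2-2\varphi,\qquad D_e\log f=\ip{Ae}{Sx}-\ip{S^\top Ax}{e}.
\]
Summing over $e$ gives
\[
\sum_e(D_e\varphi)^2\le4\varphi,\qquad \sum_eD_e^2\varphi\le2\|G\|_{\mathrm F}^2-2d'\varphi,\qquad \Big(\sum_e(D_e\log f)^2\Big)^{1/2}\le\|Sx\|+\|S^\top Ax\|.
\]
Integrate by parts against $f(w\mid A)$, sum over $w$, and remove the conditioning. This yields $\E\sum_eD_e^2\varphi=-\E\sum_eD_e\varphi\,D_e\log f$. By the Cauchy--Schwarz inequality,
\[
d'\,\E\varphi\le\E\|G\|_{\mathrm F}^2+\sqrt{\E\varphi}\,\big(\|Sx\|_{L^2}+\|S^\top Ax\|_{L^2}\big).
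\]
Solve this quadratic inequality and insert \eqref{eq:score}. The vector $x$ is a function of $(A,U_t)$, and $U_t$ is independent of $A$ and of the earlier batches. Jensen's inequality therefore gives
\begin{equation}\label{eq:ibp}
\|GAx\|_{L^2}\le o(1)+\frac2\sigma\sum_{s<t}\big(\|G_sx\|_{L^2}+\|G_s^\top Ax\|_{L^2}\big).
\end{equation}

\paragraph{Step 3.2: replacing $x_i$ by $q_i$.} Split $x=x^\parallel+x^\perp$ along the span of $q_0,\dots,q_i$ and its orthogonal complement. Given $A$ and the first $t-1$ batches, the law of $x$ is invariant under rotations that fix this span, because the law of $U_t$ is. Hence $x^\perp$ has conditional second moment at most $I/(d-i-1)$. Since $\E\|G_s\|_{\mathrm F}^2=o(d)$, it contributes $o(1)$ to each norm on the right of \eqref{eq:ibp}.

The vector $x^\parallel$ has norm at most $1$ and is orthogonal to $q_0,\dots,q_{i-1}$. By Lemma~\ref{lem:generic}, $x^\parallel=cq_i+o_P(1)$ with $|c|\le1$, and so $Ax^\parallel=cq_{i+1}+o_P(1)$. These remainders are bounded, and $G_s$ is within $o(1)$ in $L^2$ of a matrix of norm at most $2$. They therefore contribute $o(1)$ as well. Now \eqref{eq:Gt} and \eqref{eq:ibp} give \eqref{eq:onestep}.

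\subsection{Step 4: the speed limit}

Let $B=AP_t$, which is $\cF_t$-measurable. By Lemma~\ref{lem:generic}, $(I-P_t)q_i=c_ix_i+o_P(1)$ with $|c_i|\le1$. Hence $q_{i+1}=Bq_i+c_iAx_i+o_P(1)$, and iteration gives
\[
q_{K+h}=B^hq_K+\sum_{l=0}^{h-1}c_{K+h-1-l}\,B^lAx_{K+h-1-l}+o_P(1),
\]
where the remainder is bounded.

Let $G$ be $t$-admissible. By Lemma~\ref{lem:generic}, we may set $G=0$ off the $\cF_t$-measurable event $\{\|P_tAP_t\|\le\frac14\}$. On this event $\|B^l\|\le4^{1-l}$ for all $l\ge0$, so $4^{l-1}GB^l$ is $t$-admissible. Applying \eqref{eq:onestep} to each term yields
\[
\chi_t(K+h)\le4^{1-h}+\frac{16}\sigma\sum_{l=0}^{h-1}4^{-l}\sum_{s<t}\big(\chi_s(K+h-1-l)+\chi_s(K+h-l)\big).
\]
Set $a_t=\sup_{h\ge0}2^h\chi_t(K+h)$. Since $\sum_{l\ge0}4^{-l}(2^{l+1}+2^l)=6$, we obtain $a_t\le4+\frac{96}\sigma\sum_{s<t}a_s$. By induction, $a_t\le4(1+96/\sigma)^{t-1}$. This proves \eqref{eq:cone}.

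\subsection{Step 5: completing the proof}

For large $d$, we have $R-1\le200c_0L/\log(L/\nu)$. Hence $(100/\sigma)^{R-1}\le2^{K/2}$ when $c_0$ is small. If $v$ is a unit vector determined by $W_R$, then $v^\top$ is $R$-admissible. By \eqref{eq:cone},
\[
\limsup_d\|\ip vz\|_{L^2}\le\sum_{h\ge K}4\cdot2^{K/2-h}=8\cdot2^{-K/2}\le2^{-14},
\]
provided $C_0$ is large. Lemmas~\ref{lem:tail} and~\ref{lem:generic}, together with \eqref{eq:close}, give $\|z\|=1+o_P(1)$ and $\ip{\bar\theta}z\ge2^{-12}-2^{-14}-o_P(1)$. By \eqref{eq:dist}, $\liminf_dD\ge2^{-13}$. The theorem follows from Lemma~\ref{lem:reduce}. \qed

\section{Auxiliary lemmas for Theorem~\ref{thm:iid}}\label{app:auxiid}

\subsection{Proof of Lemma~\ref{lem:tail}}

We have $\|\theta_0\|\le K\|p\|=\frac1{4(1-\beta)}$. Since $\lambda\ge\beta$, we also have $\|p\|\le\frac14$. The identity $(I-\beta A)\theta_0=p+(\lambda-\beta)A\theta_0$ then gives $\|(I-\beta A)\theta_0\|\le\frac12$.

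Since $\lambda\ge\frac12$, one has $\frac18\le\lambda^K\le e^{-1}$. Under orthonormality, the terms of \eqref{eq:theta0} with $l\le4K$ contribute
\[
\frac{\|p\|}{K}\sum_{j=2K}^{3K-1}\sum_{i<K}\lambda^{j-i}\ge K\|p\|\lambda^{3K}
\]
to $\ip{\theta_0}z$. The other terms have total norm at most $K\|p\|\lambda^{4K}\le\frac12K\|p\|\lambda^{3K}$. Hence $(1-\beta)\ip{\theta_0}z\ge\frac18\cdot8^{-3}=2^{-12}$. The displayed contribution and $\|z\|$ are continuous in the Gram matrix near $I$, which gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

Let $\ip{\psi}{\widehat\theta}$ be the $L^2(\rho)$ projection of $\widehat V$ onto linear functions. Since $\rho$ does not depend on $A$, the vector $\widehat\theta$ is a function of the memory. Moreover, $\err(\widehat V)\ge\|(1-\beta)\widehat\theta-\bar\theta\|^2$. This gives the first claim.

For the second claim, let $v$ be the direction of the conditional mean of $\bar\theta$ given the memory. Then
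\[
\E\,\E_\rho[hV^\pi]\le\sqrt{2/\pi}\,\E\ip{\bar\theta}v,\qquad \E_\rho|V^\pi|=\sqrt{2/\pi}\,\|\bar\theta\|.
\]
Since $\|\bar\theta\|\le1$, we have $\|\bar\theta\|-\ip{\bar\theta}v\ge\frac12\mathrm{dist}(\bar\theta,\R v)^2$, and the claim follows. Finally, \eqref{eq:dist} is obtained by pairing $\bar\theta-\ip{\bar\theta}vv$ with $z$. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}

Suppose $q_0,\dots,q_i$ are asymptotically orthonormal. Let $x$ be the normalized component of $q_i$ orthogonal to $q_0,\dots,q_{i-1}$, so that $q_{i+1}=Ax+o_P(1)$. Given $q_0,\dots,q_i$, the vector $Ax$ is uniform on the unit sphere of a $(d-i)$-dimensional subspace. It is therefore asymptotically orthogonal to all of them. This proves the first claim by induction.

The second claim holds because $P_t$ is a uniformly random projection of rank $m$, independent of $A$. For the third, $\|P_tAP_t\|$ is distributed as the norm of the top $m\times m$ block of $X(X^\top X)^{-1/2}$, where $X$ is a $d\times m$ standard Gaussian matrix. This norm is at most $0.2/0.9+o_P(1)$. \qed

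\section{Analysis for a single trajectory (Theorem~\ref{thm:markov})}\label{app:markov}

\subsection{Preliminary facts: chasing a vector}

Let $n\ge8$. Let $O_1,\dots,O_K$ be independent Haar elements of $SO(n)$, and let $w_j=O_j\cdots O_1w_0$ for a fixed unit vector $w_0$. There are $K$ players, who write on a public blackboard during $R$ phases. In phase $t$, player $j$ receives data $Z_{t,j}$, consisting of fresh private randomness and one of the following:
\begin{itemize}
\item $k\le n/2$ pairs $(u,O_ju)$, with fresh independent $u$ uniform on a sphere, in which case we set $p_{t,j}=k/n$;
\item the whole matrix $O_j$, in which case we set $p_{t,j}=1$.
\end{itemize}
These choices and the speaking order are fixed in advance, and a player may speak many times in one phase. Each message is a function of the earlier messages and of the speaker's data for the current phase.

\begin{lemma}\label{lem:chase}
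Partition $\{2,\dots,K\}$ into consecutive intervals $\mathcal J_1<\dots<\mathcal J_R$. Suppose the transcript has at most $\Lambda$ bits. Then every vector $v$ with $\|v\|\le1$ that is determined by the transcript satisfies
\[
\|\ip v{w_K}\|_{L^2}\le\sqrt{\frac2n}+\frac{8\sqrt{K\Lambda}}n+\sum_{t=1}^R\prod_{j\in\mathcal J_t}\sqrt{p_{t,j}} .
\]
\end{lemma}

The errors here add over phases and are never multiplied, which is what permits polynomial $K$. The proof is in Appendix~\ref{app:chase}.

\subsection{Step 1: verifying the assumptions}

Advancing maps $x$ to $Fx$, where $F=(I-\beta A)(A-\beta I)^{-1}$ is orthogonal and commutes with $A$. Its reward is linear in $x$. After a reset, $\psi(s')$ has mean zero. In stationarity the label is uniform and $\mathbb P(f=1)=\pi_1$, so $\Sigma=(A-\beta I)(A-\beta I)^\top$.

It follows that Assumption~\ref{as:linear} holds, that $C^\star=1$, and that \eqref{eq:noise} holds with $\nu=0$. Also $\theta^\star=\theta_0$, and Lemma~\ref{lem:tail} gives $\|\bar\theta\|\le\|\theta^\star\|_\Sigma\le\frac12$.

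To bound the mixing time, couple two copies of the chain. While their flags differ, exactly one copy resets at each step, and the flags become equal with probability $1/\tau$. Once the flags agree, use common randomness, so that the copies meet at the next idle state. Thus $\tmix(\delta)=O(\tau\log\frac1\delta)$.

We now use Bernstein's inequality for Markov chains \cite{paulin}. In $N\ge\tmix$ stationary steps of a finite ergodic chain, the number of visits to a set of mass $\pi_0$ is within $20\%$ of $N\pi_0$, except with probability $2\exp(-cN\pi_0/\tmix)$. Apply this to the chain $(j,f)$, with $\pi_0=\pi_1/(5K)$, and note that $K\tau\le2d$. For $N=O(d\log\frac d\delta)$, every label then has its expected number of advances to within $20\%$, and this number is a large multiple of $n\log\frac d\delta$.

Given the counts, the vectors $u$ in each block are i.i.d.\ uniform on a sphere, so their sample covariance is also within $20\%$ of its mean. Hence $\frac12I\preceq\frac1N\sum uu^\top\preceq2I$ with probability $1-\delta$. This gives Assumption~\ref{as:cover}.

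\subsection{Step 2: dividing the trajectory into phases}

The idle states cut the trajectory into i.i.d.\ \emph{bursts}. A burst has a uniform label and a geometric number $k$ of advances, with $\E k=\tau-1$. It lasts $2k+1$ steps, and $\E(2k+1)^2\le8\tau^2$. Set
\[
\ell=\lceil\log_2K\rceil+20,\qquad R=\lfloor(K-1)/\ell\rfloor,\qquad \bar B=\frac{Rd}{8\tau}\ge\frac L8,
\]
and choose intervals $\mathcal J_t$ of length at least $\ell$. Group the first bursts into $R$ phases, whose sizes are independent Poisson variables with mean $d/(8\tau)$. Call the labels, burst lengths and phase sizes the \emph{schedule}. It is independent of $A$.

Let $k_{t,j}$ count the advances with label $K+j$ in phase $t$. Put $p_{t,j}=k_{t,j}/n$ if $k_{t,j}\le n/2$, and $p_{t,j}=1$ otherwise. By Poisson thinning, the $k_{t,j}$ are independent, with mean at most $n/8$. Since $p_{t,j}\le2k_{t,j}/n$, we get $\E\sqrt{p_{t,j}}\le\frac12$.

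When $C_0$ is large, each of the following events has probability at least $0.9$:
\begin{itemize}
\item[(i)] $\sum_t\prod_{j\in\mathcal J_t}\sqrt{p_{t,j}}\le10R2^{-\ell}\le2^{-16}$;
\item[(ii)] the $R$ phases contain at most $10\bar B$ bursts;
\item[(iii)] the $R$ phases last at least $Rd/16$ steps.
\end{itemize}
The first two follow from Markov's inequality. For the third, the duration has mean at least $\bar B\tau=Rd/8$ and variance at most $8\bar B\tau^2$, so Chebyshev's inequality applies. Fix a schedule that satisfies all three. When $c_0$ is small, $T\le Rd/16$, so the learner finishes within these phases.

\subsection{Step 3: completing the proof}

Set $O_j=A_{K+j}$. A burst with label $K+j$ is a function of its pairs $(u,O_ju)$ and of the schedule. Player $j$ can thus run the learner through that burst and write down the resulting memory. Bursts with other labels involve no unknown matrix, and player $1$ simulates them with private randomness. By (ii), the transcript has $\Lambda\le10\bar BM\le2KdM/\tau$ bits.

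The vectors $q_0,\dots,q_{5K-1}$ lie in distinct blocks, so they are orthonormal. For $2K\le j<3K$, the nonzero block of $q_j$ equals $w_K$, where $w_0$ is the first coordinate vector. Hence, for a unit vector $v$ determined by the final memory, $\ip vz=\ip{\bar v}{w_K}$ for some $\bar v$ with $\|\bar v\|\le1$ that is determined by $v$.

Since $n=d/(5K)$, Lemma~\ref{lem:chase} and (i) give
\[
\|\ip vz\|_{L^2}\le\sqrt{2/n}+40\sqrt2\,K^2\sqrt{M/(d\tau)}+2^{-16}\le2^{-13}.
\]
The last step holds for small $c_0$. It uses $K\le2L$ and $1\le M\le c_0d^2/L^5$, which forces $n$ to be large. By Lemma~\ref{lem:tail} and \eqref{eq:dist}, the expected distance from $\bar\theta$ to $\R v$ is at least $2^{-13}$ on every such schedule. Thus $D\ge0.7\cdot2^{-13}$, and Lemma~\ref{lem:reduce} completes the proof. \qed

\section{Auxiliary lemma for Theorem~\ref{thm:markov}, and the corollaries}

\subsection{Proof of Lemma~\ref{lem:chase}}\label{app:chase}

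For $k\ge3$, the group $SO(k)$ with the Frobenius metric has Ricci curvature $(k-2)/4$; see \cite{meckes}. The theorems of Bakry--\'Emery \cite{bakry} and Otto--Villani \cite{otto} then give the following transport inequality. Any law $Q$ on $SO(k)$ admits a coupling $(O,\widetilde O)$ with Haar measure such that
\begin{equation}\label{eq:T2}
\E\|O-\widetilde O\|_{\mathrm F}^2\le\frac8{k-2}\,\mathrm{KL}(Q\,\|\,\mathrm{Haar}).
\end{equation}

Let $\Pi_t$ be the transcript after phase $t$. The event that it takes a given value is a product of events, one for each player. Hence the tuples $(O_j,Z_{1,j},\dots,Z_{R,j})$ remain independent across $j$ given $\Pi_t$. Put $I_j=I(O_j;\Pi_R)$. Since the $O_j$ are independent, $\sum_jI_j\le\Lambda$.

Let $j_t=\max\mathcal J_t$ and $j_0=1$. We construct vectors $\widehat w_t$, each a function of $(w_{j_t},\Pi_t)$, such that
\begin{equation}\label{eq:invariant}
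\|\widehat w_t\|\le1,\qquad\E[\widehat w_t\widehat w_t^\top\mid\Pi_t]\preceq\tfrac2nI,
\end{equation}
and such that $\epsilon_t=\|w_{j_t}-\widehat w_t\|_{L^2}$ obeys
\begin{equation}\label{eq:additive}
\epsilon_t\le\epsilon_{t-1}+\frac8n\sum_{j\in\mathcal J_t}\sqrt{I_j}+\prod_{j\in\mathcal J_t}\sqrt{p_{t,j}} .
\end{equation}
We start with $\widehat w_0=w_1$, so that $\epsilon_0=0$. The lemma then follows from $\|\ip v{w_K}\|_{L^2}\le\sqrt{2/n}+\epsilon_R$ and $\sum_j\sqrt{I_j}\le\sqrt{K\Lambda}$. For the inductive step, write $a=j_{t-1}$ and $b=j_t$.

\paragraph{Removing the effect of earlier phases.} For $j\in\mathcal J_t$, let $P_j$ project onto the span of the vectors $u$ in $Z_{t,j}$, with $P_j=I$ if the player receives the whole matrix. Given $Z_{t,j}$ alone, $O_j$ is uniform on the coset of rotations that have the observed action on the range of $P_j$. Unless $P_j=I$, this coset is isometric to $SO(k)$ for some $k\ge n/2$.

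Given $(\Pi_{t-1},Z_{t,j})$, use \eqref{eq:T2} and fresh randomness to couple $O_j$ with a matrix $\widetilde O_j$ that is uniform on this coset. If $P_j=I$, take $\widetilde O_j=O_j$. Then
\[
\E\|O_j-\widetilde O_j\|_{\mathrm F}^2\le\frac{32}n\,I(O_j;\Pi_{t-1}\mid Z_{t,j})\le\frac{32}nI_j .
\]
The last step holds because $Z_{t,j}$ is independent of $\Pi_{t-1}$ given $O_j$.

Define $x_a=\widehat w_{t-1}$ and $x_j=\widetilde O_jx_{j-1}$. Given $\Pi_{t-1}$, the vector $x_{j-1}$ is independent of $(O_j,\widetilde O_j)$. By orthogonality, the bound $\E[x_jx_j^\top\mid\Pi_{t-1}]\preceq\frac2nI$ propagates along the interval. Therefore $\E\|(O_j-\widetilde O_j)x_{j-1}\|^2\le64I_j/n^2$. From the identity
\[
w_j-x_j=O_j(w_{j-1}-x_{j-1})+(O_j-\widetilde O_j)x_{j-1}
\]
we obtain
\begin{equation}\label{eq:couple}
\|w_b-x_b\|_{L^2}\le\epsilon_{t-1}+\frac8n\sum_{j\in\mathcal J_t}\sqrt{I_j} .
\end{equation}

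\paragraph{Removing the part visible in the current phase.} Define $y_a=x_a$ and $y_j=O_jP_jy_{j-1}$. The projection $P_j$ is independent of $y_{j-1}$ and has mean $p_{t,j}I$. Hence
\begin{equation}\label{eq:visible}
\E\|y_b\|^2\le\prod_{j\in\mathcal J_t}p_{t,j}.
\end{equation}

Let $\mathcal G$ be generated by $\Pi_{t-1}$, $\widehat w_{t-1}$ and all data of phase $t$. Given $\mathcal G$, the $y_j$ are known, and the $\widetilde O_j$ are independent and uniform on their cosets. The vectors $h_j=x_j-y_j$ satisfy $h_a=0$ and
\[
h_j=O_jP_jh_{j-1}+\widetilde O_j(I-P_j)x_{j-1}.
\]
Put $P_j'=O_jP_jO_j^\top$. Given $\mathcal G$ and $x_{j-1}$, the second term is either zero or uniform on a sphere of radius at most $1$ in the range of $I-P_j'$, which then has dimension at least $n/2$. So it has mean zero and second moment at most $\frac2n(I-P_j')$. By induction, the first term has second moment at most $\frac2nP_j'$ given $\mathcal G$.

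It follows that $\E[h_bh_b^\top\mid\mathcal G]\preceq\frac2nI$. Since $\Pi_t$ is $\mathcal G$-measurable, the same bound holds given $\Pi_t$.

\paragraph{Restoring the invariant.} Let $\widehat w_t$ be the projection of $\E[h_b\mid w_b,\Pi_t]$ onto the unit ball. Neither the conditional expectation nor the projection increases the second moment given $\Pi_t$, or the $L^2$ distance to $w_b$. Thus \eqref{eq:invariant} holds, and \eqref{eq:couple} and \eqref{eq:visible} give \eqref{eq:additive}. \qed

\subsection{Proof of Corollary~\ref{cor:policy}}

Suppose $\widehat\pi$ chooses the action with feature $\psi(s)$ with probability $(1+h(s))/2$. Its suboptimality is $\frac12\E_\rho[\,|V^\pi|-hV^\pi]$. By Lemma~\ref{lem:reduce}, the expected suboptimality is at least $D^2/6$. The proofs of both theorems bound $D$ from below by a universal constant. \qed

\subsection{Proof of Corollary~\ref{cor:passes}}

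Take $A$ from the Markovian instance. Use the equations $\ip\phi\theta=r$ from \eqref{eq:transition}, with $y=Au$ and with $u$ ranging over the coordinate vectors. Then $X^\top X=(A-\beta I)(A-\beta I)^\top$, and the solution is $\theta_0$. Let group $j$ consist of the equations that involve $O_j=A_{K+j}$. List the groups in the order $K,K-1,\dots,1$, and attach the remaining equations, which are known, to group $1$.

For $1\le t\le K-1$, let phase $t$ consist of groups $t,\dots,1$ of pass $t-1$ (if $t\ge2$), followed by groups $K,\dots,t+2$ of pass $t$. These phases cover the first $K-2$ passes in order, and group $t+1$ is absent from phase $t$.

Apply Lemma~\ref{lem:chase} with $\mathcal J_t=\{t+1\}$ and $p_{t,t+1}=0$, giving every other player the whole matrix. Recording the memory after each group takes $\Lambda\le K^2M$ bits. The bound of the lemma becomes $\sqrt{2/n}+40K^{5/2}\sqrt M/d$, which is at most $2^{-13}$ for small $c_0$. Let $v$ be the direction of $\widehat\theta$. As in Step 3 of Appendix~\ref{app:markov}, $\E\,\mathrm{dist}(\bar\theta,\R v)\ge2^{-13}$. Since $\|\bar\theta\|\le1$, this distance is a lower bound on the relative error. \qed

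\end{document}
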